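# THE EXACT RANGE OF WEAK CONVERGENCE FOR EMPIRICAL PROCESSES OF LOCALLY DEPENDENT ARRAYS UNDER VARIANCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

We consider arrays with $(m-1)$-dependent rows, $m=o(n)$, whose marginal distributions average to the uniform distribution. The centered empirical counts are divided by $s_n$, where $n\le s_n^2\le nm$. Suppose that the covariances converge and that the variance of each increment is at most a constant times the length of its interval. We show that these conditions guarantee weak convergence for all such arrays if and only if $m\log^*(n/m)=o(s_n)$. Here $\log^*x$ is the number of times the logarithm must be applied to bring $x$ down to 1 or less. If $m\log^*(n/m)/s_n\to c\in(0,\infty)$, the limit law of the Kolmogorov–Smirnov statistic can be shifted by exactly $c$. No larger shift is possible when the variance bound holds blockwise. These examples have unequal marginals. For the compound empirical process with bounded marks and norming $\sqrt n$, the same threshold is exact for strictly stationary arrays.

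Key words: local dependence, empirical process, tightness, Kolmogorov–Smirnov statistic, Rademacher–Menshov inequality, lower bound.

AMS Subject Classification: Primary 60F17, secondary 62G30, 60E15.

## 1. Introduction and Motivation

For a sum of bounded $(m-1)$-dependent variables, asymptotic normality can be read off from the variance: it holds as soon as the standard deviation is of larger order than $m$. One would like an equally simple criterion for the empirical process. The obvious candidate is that the covariances should behave like those of a Brownian bridge, and that the norming should be of larger order than $m$. We show that for rows that need not be identically distributed this criterion is false, and we determine the factor by which it fails.

Central limit theorems with growing $m$ were proved by Berk [2] and Romano and Wolf [12], and under a Lindeberg condition alone by Janson [9]. Einmahl and Ruymgaart [6] obtained a fluctuation inequality and weak convergence for the empirical process of identically distributed rows. Their tightness proof needs a norming of order $\sqrt{nm}$ for the counts, the largest that the dependence can produce; see their Remark 5.1.

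Other normings can be treated by applying general theorems to blocks of observations. Bracketing theorems, such as those of Andersen, Giné, Ossiander and Zinn [1] and Drees and Rootzén [5], require control of suprema over brackets, which the covariance function does not provide. Gaussian approximations of the kind developed by Chernozhukov, Chetverikov and Kato [4] involve powers of a logarithm. Conditions on second moments of increments alone were studied by Hahn [7] for sums of i.i.d. processes. A variance proportional to the length of the interval, which is the usual situation for empirical processes, just fails her integral condition. We know of no earlier exact threshold in this borderline case.

The norming $\sqrt n$ illustrates our results. Consider rows of length $n$ whose empirical process has mean zero, increment variances bounded by a constant times the length, and in the limit the covariance of a Brownian bridge $B$. Donsker's theorem holds for all such $(m-1)$-dependent rows if and only if

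$$m=o\big(\sqrt n/\log^* n\big).\tag{1.1}$$

If $m\sim c\sqrt n/\log^*n$ with $0<c<\infty$, there are such rows whose finite-dimensional distributions converge to those of $B$, while the empirical c.d.f. $\widehat F_n$ satisfies

$$\sqrt n\,\sup_t|\widehat F_n(t)-t|\to_d\ \sup_t|B(t)|+c.\tag{1.2}$$

Since $\log^*n\le5$ for $n\le2^{65536}$, the extra factor is harmless in practice. It cannot, however, be removed from the theorem.

Section 2 contains the assumptions. In Section 3 we prove a fluctuation inequality in which the dependence costs only $m\log^*(n/m)$, up to a factor of at most 2. The proof combines the dyadic argument of Rademacher [11] and Menshov [10] with the stopping argument of Hoffmann-Jørgensen [8]. Weak convergence follows in Section 4.

Our main result is the matching lower bound in Section 5. Its building block is the logarithmic peak that underlies Menshov's example of a divergent orthogonal series. A block of $m$ observations can produce a peak of height $m$, and we stack $\log^*(n/m)-O(1)$ independent peaks at negligible cost in variance. Section 6 treats the compound empirical process of strictly stationary arrays.

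## 2. Locally Dependent Arrays and Variance Conditions

As in [6], an array $\{X_{n,i}:1\le i\le n\}$ is *locally dependent of order* $m=m(n)$ if $m/n\to0$ and, for every $k$, the variables with $i\le k$ are independent of those with $i\ge k+m$. We usually suppress the index $n$. Put

$$T_0=1,\qquad T_{k+1}=2^{T_k},\qquad \log^*x=\min\{k\ge0:T_k\ge x\}.$$

For a norming sequence $s_n>0$ write

$$N=\frac nm,\qquad \ell=\log^*N,\qquad c_n=\frac{m\ell}{s_n}.\tag{2.1}$$

Note that $\ell\to\infty$.

Intervals are of the form $I=(a,b]\subset[0,1]$, with length $|I|$. For a function $f$ we write $f(I)=f(b)-f(a)$. A *block* is a set of consecutive indices. For a block $A$ let

$$S_A(t)=\sum_{i\in A}\big(\mathbf 1\{X_i\le t\}-\mathbf P\{X_i\le t\}\big),\qquad S=S_{[1,n]},\qquad \mathcal G_n=S/s_n.$$

Indices outside $[1,n]$ are ignored. The letter $C$ denotes a generic absolute constant.

**Assumption 2.1.** The variables take values in $[0,1]$, and

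$$\frac1n\sum_{i=1}^n\mathbf P\{X_i\le t\}=t,\qquad 0\le t\le1.\tag{2.2}$$

There is a constant $K$ such that, for all $n$ and $I$,

$$\mathbf{Var}\,S(I)\le Ks_n^2|I|.\tag{2.3}$$

If the average c.d.f. is continuous, (2.2) can be arranged by applying that c.d.f. to the observations. We say that (2.3) holds *blockwise* if, for every family of disjoint blocks $A_j$,

$$\sum_j\mathbf{Var}\,S_{A_j}(I)\le Ks_n^2|I|.\tag{2.4}$$

This follows from (2.3), with another $K$, if the indicators satisfy condition (3.5) of [6] uniformly in $I$. It will affect only a constant in our results. We set

$$\kappa=1\ \text{ if (2.4) holds},\qquad \kappa=2\ \text{ otherwise}.$$

**Example 2.1.** Assume (2.2). Suppose that for every $I$ the correlation of $\mathbf 1\{X_i\in I\}$ and $\mathbf 1\{X_j\in I\}$ is at most $\rho_n(|i-j|)\in[0,1]$. Their covariance is then at most $\frac12\rho_n(|i-j|)(\mathbf P\{X_i\in I\}+\mathbf P\{X_j\in I\})$. Hence (2.4) holds with

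$$K=1,\qquad s_n^2=n\sum_{|h|<m}\rho_n(|h|).$$

The choice $\rho_n\equiv1$ is always available and gives the norming $s_n^2=n(2m-1)$ of [6].

**Remark 2.1.** The number of observations in $I$ is an integer with mean $n|I|$, so its variance is at least $n|I|-n^2|I|^2$. Thus (2.3) forces $Ks_n^2\ge n$. By Example 2.1, $\mathcal G_n(t)\to_p0$ if $s_n^2/(nm)\to\infty$. Up to constants, $n\le s_n^2\le nm$ is therefore the whole range of interest.

## 3. A Fluctuation Inequality

In this section $n$ is fixed and $\sigma^2=Ks_n^2$. We first show that a Chebyshev bound can be squared at the price of an additive term of order $m$. Let $\mathcal J$ be a finite family of intervals, and put $\|f\|=\max_{I\in\mathcal J}|f(I)|$.

**Lemma 3.1.** *Let $x>0$.*

(a) *If $\mathbf E\|S\|^2\le V$, then $\mathbf P\{\|S\|>2m+2x\}\le(V/x^2)^2$.*

(b) *If $\sum_j\mathbf E\|S_{A_j}\|^2\le V$ for every family of disjoint blocks, then for each integer $r\ge1$*

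$$\mathbf P\{\|S\|>m+m/r+3x\}\le(r+1)(V/x^2)^2.$$

*Proof.* Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$, and $\mathcal F'_k$ by $X_k,\dots,X_n$. Put $U_k=\mathbf E(S\mid\mathcal F_k)$ and $U'_k=\mathbf E(S\mid\mathcal F'_k)$, so that $U_0=0$ and $U'_k=0$ for $k>n$. The martingale $U_k$ is the one used in [9]. The inequalities of Doob and Jensen give

$$\mathbf P\{\max_k\|U_k\|>x\}\le V/x^2,\qquad \mathbf P\{\|U'_k\|>x\}\le V/x^2.\tag{3.1}$$

(a) Consider $S-U_{k-1}-U'_{k+m}$. By local dependence, the observations with $i<k$ or $i\ge k+m$ contribute zero. Each remaining observation contributes, on an interval $I$,

$$\mathbf 1\{X_i\in I\}-\mathbf P\{X_i\in I\mid\mathcal F_{k-1}\}-\mathbf P\{X_i\in I\mid\mathcal F'_{k+m}\}+\mathbf P\{X_i\in I\}\in[-2,2].$$

Hence $\|S-U_{k-1}-U'_{k+m}\|\le2m$ for all $k$.

Let $\tau$ be the first $k$ with $\|U_k\|>x$. If $\|S\|>2m+2x$, then $\tau\le n$ and $\|U'_{\tau+m}\|>x$. The event $\{\tau=k\}$ is independent of $U'_{k+m}$. Summing over $k$ and using (3.1) proves (a).

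(b) Put $b=\lceil m/r\rceil$ and let $k$ run through the positive multiples of $b$. We have

$$S_{(0,k]}=U_k-\mathbf E(S_{(k,k+m)}\mid\mathcal F_k).$$

Since $rb\ge m$, the blocks $(k,k+m)$ split into $r$ families of disjoint blocks. By (3.1) and the inequalities of Chebyshev and Jensen,

$$\mathbf P\{\max_k\|S_{(0,k]}\|>2x\}\le(r+1)V/x^2.\tag{3.2}$$

Let $\tau$ now be the first multiple of $b$ with $\|S_{(0,\tau]}\|>2x$. If $\|S\|>m+m/r+3x$, then $\tau$ is finite and

$$S=S_{(0,\tau-b]}+S_{(\tau-b,\tau+m)}+S_{[\tau+m,n]}.$$

The first term has norm at most $2x$, and the second at most $m+b-1\le m+m/r$. So the third has norm greater than $x$. Given $\{\tau=k\}$, this has probability at most $V/x^2$, by independence. Together with (3.2) this proves (b). □

Let the $k$-th *grid* consist of the multiples of $T_k^{-10}$ in $[0,1]$. The grids are dyadic and nested. Let $\pi_kt$ be the largest point of the $k$-th grid not exceeding $t$. Let $D_k$ be the maximum of $|S(J)|$ over the intervals $J$ between adjacent points of that grid.

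**Theorem 3.1.** *Under Assumption 2.1 we have, for $0\le k\le\ell$ and $y>0$,*

$$\mathbf P\Big\{\sup_t|S(t)-S(\pi_kt)|>D_k+\kappa m\ell+\frac{3m+6y\sigma}{T_k}\Big\}\le\frac{4\cdot10^4}{y^4T_k}.\tag{3.3}$$

*In particular,*

$$\mathbf E\sup_t|S(t)|\le\kappa m\log^*(n/m)+3m+C\sigma.\tag{3.4}$$

*Proof.* Fix $j$, and let $J=(a,b]$ lie between adjacent points of the $j$-th grid. Let $\mathcal J$ consist of the intervals $(a,t]$ with $t\in(a,b)$ in the next grid, whose mesh is $2^{-10T_j}$.

Each member of $\mathcal J$ is a disjoint union of dyadic subintervals of $J$, with at most one from each of $L\le10T_j$ generations. Therefore

$$\|f\|^2\le L\sum_I f(I)^2,$$

where $I$ runs through the dyadic subintervals of $J$ in these generations. Their total length is $L|J|$. By (2.3), respectively (2.4), part (a), respectively (b), of Lemma 3.1 applies with

$$V=L^2\sigma^2|J|\le100\,\sigma^2T_j^{-8}.$$

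Take $x=y\sigma/T_j$ and $r=T_j$, and sum over the $T_j^{10}$ intervals $J$. This gives

$$\mathbf P\Big\{\sup_t|S(\pi_{j+1}t)-S(\pi_jt)|>\kappa m+\frac{m+3y\sigma}{T_j}\Big\}\le T_j^{10}\cdot2T_j\Big(\frac{100}{y^2T_j^6}\Big)^2=\frac{2\cdot10^4}{y^4T_j}.\tag{3.5}$$

We have $\sum_{j\ge k}1/T_j\le2/T_k$. Hence, outside an event whose probability is at most the right side of (3.3), every point $u$ of the $\ell$-th grid satisfies

$$|S(u)-S(\pi_ku)|\le\kappa m\ell+(2m+6y\sigma)/T_k.\tag{3.6}$$

Now let $u\le t<u'$, where $u,u'$ are adjacent in the $\ell$-th grid. By (2.2) the function $S(t)+nt$ is nondecreasing. Also $nT_\ell^{-10}\le m/T_k$, because $n\le mT_\ell$. Thus

$$S(u)-m/T_k\le S(t)\le S(u')+m/T_k.$$

Here $\pi_ku=\pi_kt$, and $\pi_ku'$ is either $\pi_kt$ or the next point of the $k$-th grid. So (3.6) yields (3.3).

For $k=0$ we have $S(\pi_0t)=D_0=0$ almost surely. Integration over $y$ gives (3.4). □

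## 4. Weak Convergence of the Empirical Process

To identify a limit we need the covariances to converge.

**Assumption 4.1.** For all $t,t'\in[0,1]$ the limit $\Gamma(t,t')=\lim_n\mathbf E\,\mathcal G_n(t)\mathcal G_n(t')$ exists.

Let $\mathcal G$ be a centered Gaussian process with covariance $\Gamma$. By (2.3), $\mathbf E\,\mathcal G(I)^4\le3K^2|I|^2$, so we may take $\mathcal G$ to have continuous paths.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, and let $c_n\to c\in[0,\infty)$. Then the finite-dimensional distributions of $\mathcal G_n$ converge to those of $\mathcal G$, and for every $x$*

$$\limsup_{n\to\infty}\mathbf P\{\sup_t|\mathcal G_n(t)|\ge x+\kappa c\}\le\mathbf P\{\sup_t|\mathcal G(t)|\ge x\}.\tag{4.1}$$

*If $c=0$, then $\mathcal G_n\to_d\mathcal G$ in $D([0,1])$ with the Skorokhod topology.*

*Proof.* We use the following special case of Janson [9], Theorem 1.4. Consider centered, uniformly bounded, $m$-dependent rows whose sums have variance $\sigma_n^2$. If $m/\sigma_n\to0$, then the standardized sums are asymptotically standard normal.

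Here $m/s_n=c_n/\ell\to0$. So this result applies to each linear combination of values of $\mathcal G_n$ with positive limiting variance. If the limiting variance is zero, Chebyshev's inequality applies instead. The Cramér–Wold device gives the first assertion.

Consequently, for fixed $k$, $D_k/s_n$ converges in distribution to the largest absolute increment of $\mathcal G$ between adjacent points of the $k$-th grid. This increment tends to zero almost surely as $k\to\infty$. Theorem 3.1 with $y=1$ now shows that, for each $\varepsilon>0$,

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbf P\{\sup_t|\mathcal G_n(t)-\mathcal G_n(\pi_kt)|>\kappa c+\varepsilon\}=0.\tag{4.2}$$

For fixed $k$ we have $\sup_t|\mathcal G_n(\pi_kt)|\to_d\sup_t|\mathcal G(\pi_kt)|\le\sup_t|\mathcal G(t)|$. Hence the left side of (4.1) is at most $\mathbf P\{\sup_t|\mathcal G(t)|\ge x-\varepsilon\}$. Let $\varepsilon\downarrow0$.

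Finally, $\mathcal G_n\circ\pi_k\to_d\mathcal G\circ\pi_k$ for fixed $k$, and $\mathcal G\circ\pi_k\to\mathcal G$ uniformly. If $c=0$, weak convergence follows from (4.2) and the approximation theorem in Billingsley [3], Theorem 4.2. □

**Example 4.1.** For $s_n^2=n(2m-1)$, condition (2.4) is automatic by Example 2.1, and $c_n\le\ell/\sqrt N\to0$. For uniform marginals, Theorem 5.1 of [6] is therefore a special case of Theorem 4.1. Under (2.3), the norming can be lowered from $m\sqrt N$ to any order above $m\log^*N$, and the marginals may differ.

## 5. A Matching Lower Bound

We now show that neither the condition $c_n\to0$ nor the constant $\kappa=1$ in Theorem 4.1 can be improved.

**Theorem 5.1.** *Let $m/n\to0$ and $s_n^2\ge n$. Let $c$ be a finite number with $0<c\le\liminf c_n$. There is a locally dependent array of order $m$ that satisfies (2.2) and (2.4) and has the following properties. Uniformly in $I$,*

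$$\mathbf{Var}\,\mathcal G_n(I)=|I|\big(1-|I|+o(1)\big).\tag{5.1}$$

*The finite-dimensional distributions of $\mathcal G_n$ converge to those of a Brownian bridge $B$, but*

$$\sup_t|\mathcal G_n(t)|\to_d\ \sup_t|B(t)|+c.\tag{5.2}$$

We begin by constructing the peaks. Put

$$M_0=8,\qquad M_k=2^{M_{k-1}^4},\qquad p_k=M_{k-1}^2/M_k,\qquad k\ge1.$$

Regard $(0,1]$ as a circle. The *cells of level* $k$ are $C_{k,u}=((u-1)/M_k,u/M_k]$, with $u$ taken modulo $M_k$. The partitions into cells are nested. For $k\ge1$ let

$$h_k=\frac{M_k}2-1,\qquad H_k=\sum_{r=1}^{h_k}\frac1r\ \ge\ \ln\frac{M_k}2\ \ge\ \frac12M_{k-1}^4.\tag{5.3}$$

Let $\mu^L_{k,u}$ be the probability measure that spreads mass $1/(rH_k)$ uniformly over $C_{k,u-r}$, for $r=1,\dots,h_k$. Define $\mu^R_{k,u}$ in the same way with $C_{k,u+r}$. Let $\varphi_{k,u}$ be the continuous function on the circle that equals 1 on $C_{k,u}$ and has increments

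$$\varphi_{k,u}(I)=\mu^L_{k,u}(I)-\mu^R_{k,u}(I).$$

It decreases from 1 on either side of $C_{k,u}$ and reaches 0 at the opposite cell. In particular $\varphi_{k,u}\ge0$.

**Lemma 5.1.** (a) *For each $k$, both $\sum_u\mu^L_{k,u}$ and $\sum_u\mu^R_{k,u}$ equal $M_k$ times Lebesgue measure. Hence $\sum_u\varphi_{k,u}$ is constant.*

(b) *For all $t$ and $I$,*

$$\sum_{k,u}p_k\varphi_{k,u}(t)\le1,\qquad \sum_{k,u}p_k\varphi_{k,u}(I)^2\le C|I|.\tag{5.4}$$

(c) *For large $N$, the number $q=\max\{k:M_k^5\le N\}$ satisfies $\ell-5\le q\le\ell$.*

*Proof.* (a) In either sum each cell receives total mass 1, spread uniformly.

(b) Evaluating the constant in (a) at an endpoint of a cell gives

$$\sum_u\varphi_{k,u}(t)=2\sum_{d=0}^{h_k}\ \sum_{d<r\le h_k}\frac1{rH_k}=\frac{2h_k}{H_k}\le\frac{M_k}{H_k}.$$

By (5.3), the first sum in (5.4) is at most $\sum_k2M_{k-1}^{-2}\le1$.

For the second sum put $f_u=M_k|I\cap C_{k,u}|\in[0,1]$. Then $\sum_uf_u^2\le M_k|I|$ and

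$$H_k\,\varphi_{k,u}(I)=\sum_{r=1}^{h_k}\frac{f_{u-r}-f_{u+r}}r.$$

The right side is a circulant transform of $f$. Its eigenvalues have the form $2\mathrm i\sum_{r\le h_k}r^{-1}\sin r\theta$. These sums are bounded uniformly in $h_k$ and $\theta$; see Zygmund [13], Chapter II. By Parseval's identity,

$$\sum_u\varphi_{k,u}(I)^2\le CM_k|I|/H_k^2.$$

Since $p_kM_k/H_k^2\le4M_{k-1}^{-6}$, the second bound follows.

(c) We have $M_0^5\le T_4$ and $M_k^5=2^{5M_{k-1}^4}\le2^{M_{k-1}^5}$. So $M_k^5\le T_{k+4}$ by induction. Hence $M_{\ell-5}^5\le T_{\ell-1}<N$, which gives $q\ge\ell-5$. On the other hand $T_q\le M_q\le N\le T_\ell$, which gives $q\le\ell$. □

*Proof of Theorem 5.1.* It suffices to define the rows for large $n$; the other rows may be i.i.d. uniform.

*Step 1: reduction to $c_n\to c$.* Let $m'$ be the least positive integer with $m'\log^*(n/m')\ge(c\wedge c_n)s_n$. Then $m'\le m$, and $m'\to\infty$ because $s_n\ge\sqrt n$. Minimality gives

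$$(m'-1)\log^*(n/m')\le(m'-1)\log^*\big(n/(m'-1)\big)<cs_n.$$

Thus $m'\log^*(n/m')/s_n\to c$. An array of order $m'$ is also of order $m$, so we may assume that $c_n\to c$. With $q$ as in Lemma 5.1, we then have

$$m/s_n\to0,\qquad mq/s_n\to c,\qquad s_n^2/(nm)=\ell^2/(c_n^2N)\to0.\tag{5.5}$$

The row will consist of independent blocks of length at most $m$, so it will be $(m-1)$-dependent.

*Step 2: the blocks that carry the peaks.* For $1\le k\le q$ and each $u$, take Bernoulli variables $\eta^+_{k,u}$ and $\eta^-_{k,u}$ with mean $p_k$, all independent. We call them switches. Each switch has its own block of $m$ observations. Given the switches, all these observations are independent, with the following laws.

- In the block of $\eta^+_{k,u}$ the law is $\mu^L_{k,u}$ if the switch equals 1, and $\mu^R_{k,u}$ otherwise.
- In the block of $\eta^-_{k,u}$ the roles of $L$ and $R$ are interchanged.

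The number of observations used is

$$n'=2m\sum_{k=1}^qM_k\le4mN^{1/5}=o(n).$$

By Lemma 5.1(a), their marginals average to the uniform distribution. Let $S'$ be their contribution to $S$, and put

$$\Phi^\pm=\sum_{k=1}^q\sum_u\eta^\pm_{k,u}\varphi_{k,u}\ge0.$$

Given the switches, the block of $\eta^\pm_{k,u}$ contributes $\pm m(\eta^\pm_{k,u}-p_k)(\varphi_{k,u}(t)-\varphi_{k,u}(0))$ to the mean of $S'(t)$. The terms with $p_k$ cancel on summing over $u$. Hence

$$S'(t)=m\big(\Phi^+(t)-\Phi^+(0)-\Phi^-(t)+\Phi^-(0)\big)+R(t),\tag{5.6}$$

where, given the switches, $R(t)$ has mean zero and variance at most $n'$.

Consider $a$ observations from one block with parameters $k,u$. Conditioning on its switch shows that the number of them in $I$ has variance at most

$$a^2p_k\varphi_{k,u}(I)^2+a\,\mathbf P\{X_i\in I\},$$

where $i$ is any index in the block. However the block is subdivided, the values $a^2$ add up to at most $m^2$. By independence of the blocks and (5.4), these $n'$ observations contribute at most

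$$(Cm^2+n')|I|=o(s_n^2)|I|\tag{5.7}$$

to the left side of (2.4).

*Step 3: the remaining observations.* Put $v=s_n^2/n$, which lies in $[1,m]$ by (5.5). Write $v=b+\theta$ with $b$ an integer and $0\le\theta<1$. Form

$$\nu_1=\Big\lfloor\frac{(1-\theta)(n-n')}b\Big\rfloor\ \text{ blocks of length } b,\qquad \nu_2=\Big\lfloor\frac{\theta(n-n')}{b+1}\Big\rfloor\ \text{ blocks of length } b+1.$$

The $\nu_3\le2b+1$ indices left over form blocks of length 1. All blocks that occur have length at most $m$. Fill each block with copies of one uniform variable, independently of everything else.

The contribution of these observations to $\mathcal G_n$ is

$$\mathcal G_n''=w_1\alpha_1+w_2\alpha_2+w_3\alpha_3.$$

Here the $\alpha_j$ are independent classical uniform empirical processes with sample sizes $\nu_j$, and

$$w_1^2=b^2\nu_1/s_n^2,\qquad w_2^2=(b+1)^2\nu_2/s_n^2,\qquad w_3^2=\nu_3/s_n^2.$$

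We have $\sum_jw_j^2=1-n'/n+O(v/n)\to1$. Also $w_j^2\le4\nu_jv/n$, so $\nu_j\to\infty$ along any subsequence on which $w_j$ stays away from zero. The $\alpha_j$ are bounded in probability in the supremum norm. Donsker's theorem, applied along subsequences on which the weights converge, gives

$$\mathcal G_n''\to_d B.\tag{5.8}$$

Furthermore $\mathbf{Var}\,\mathcal G_n''(I)=|I|(1-|I|)\sum_jw_j^2$, and these observations contribute at most $s_n^2|I|\sum_jw_j^2$ to the left side of (2.4). Together with (5.7), this proves (5.1), and also (2.4) with $K=2$. Condition (2.2) holds by construction.

By polarization, (5.1) gives Assumption 4.1 with $\mathcal G=B$. Theorem 4.1 now yields the convergence of the finite-dimensional distributions, and (4.1) with $\kappa=1$.

*Step 4: stacking the peaks.* Fix $j\ge0$. Let $E_j$ be the following event: for both signs and every $k$ with $j<k\le q$, each cell of level $k-1$ contains a cell of level $k$ whose switch of that sign equals 1. For a given cell and sign, this fails with probability

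$$(1-p_k)^{M_k/M_{k-1}}\le e^{-M_{k-1}}.$$

Therefore, uniformly in $n$,

$$\mathbf P(E_j^c)\le\delta_j:=2\sum_{k\ge j}M_ke^{-M_k},\qquad \delta_j\to0\ \text{ as } j\to\infty.\tag{5.9}$$

Let $Q$ be a cell of level $j$. Starting from $Q$, pass repeatedly to the leftmost subcell of the next level whose plus switch equals 1. Stop at level $q$, or earlier if there is no such subcell. Let $\tau\in Q$ be the right endpoint of the last cell reached.

On $E_j$ the point $\tau$ lies in a selected cell of each level $j+1,\dots,q$. Thus

$$\Phi^+(\tau)\ge q-j\qquad\text{on } E_j.$$

Since $\tau$ depends only on the plus switches, (5.4) gives $\mathbf E\Phi^-(\tau)\le1$ and $\mathbf E\Phi^+(0)\le1$. Also $\mathbf ER(\tau)^2\le n'=o(s_n^2)$. By (5.5) and (5.6),

$$S'(\tau)/s_n\ge c-o_p(1)\qquad\text{on } E_j.$$

In the same way, the minus switches give a point of $Q$ at which $S'/s_n\le-c+o_p(1)$ on $E_j$. The number of cells of level $j$ is fixed, so both statements hold for all of them simultaneously.

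In each cell we may choose the sign that agrees with that of $\mathcal G_n''$. It follows that on $E_j$

$$\sup_t|\mathcal G_n(t)|\ge\sup_t|\mathcal G_n''(t)|-\sup_{|t-t'|\le1/M_j}|\mathcal G_n''(t)-\mathcal G_n''(t')|+c-o_p(1).$$

Let $n\to\infty$ and then $j\to\infty$. By (5.8), (5.9) and the continuity of $B$, for every $x$,

$$\liminf_{n\to\infty}\mathbf P\{\sup_t|\mathcal G_n(t)|>x+c\}\ge\mathbf P\{\sup_t|B(t)|>x\}.$$

Together with (4.1), this proves (5.2). □

**Corollary 5.1.** *Let $m/n\to0$ and $n\le s_n^2\le nm$. Then $\mathcal G_n\to_d\mathcal G$ holds for every locally dependent array of order $m$ satisfying Assumptions 2.1 and 4.1 if and only if*

$$m\log^*(n/m)=o(s_n).\tag{5.10}$$

*The equivalence remains true if one also requires (2.4) and $\mathcal G=B$.*

*Proof.* Sufficiency is Theorem 4.1. If (5.10) fails, then $c_n\ge c>0$ along a subsequence. On that subsequence use the rows of Theorem 5.1. For the other $n$ use Step 3 alone, with $n'=0$. All assumptions hold with $\mathcal G=B$, but (5.2) along the subsequence excludes weak convergence to $B$. □

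For $s_n=\sqrt n$, condition (5.10) is equivalent to (1.1). Indeed, both require $m\le\sqrt n$ eventually, and then $\log^*n-1\le\log^*(n/m)\le\log^*n$. The same observation gives (1.2).

**Remark 5.1.** The marginals can be made uniformly close to the uniform distribution. Suppose that $m/n\to0$, $s_n^2\ge n$, $m/s_n\to0$ and $c_n\to\infty$. An example is $s_n=\sqrt n$ with $m\sim(n/\log^*n)^{1/2}$.

Carry out Steps 2 and 3 without reducing $m$. Independently retain each observation of Step 2 with probability $\varepsilon_n=c_n^{-1/2}$, and otherwise replace it by a fresh uniform variable. Every marginal is then within total variation distance $\varepsilon_n\to0$ of the uniform distribution.

The bound (5.7) still holds, so (2.4), (5.1) and the convergence of the finite-dimensional distributions persist. In (5.6) the factor $m$ becomes $\varepsilon_nm$. Since $\varepsilon_nmq/s_n\to\infty$, Step 4 gives $\sup_t|\mathcal G_n(t)|\to_p\infty$.

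**Remark 5.2.** We do not claim that (5.10) is necessary for the ordinary empirical process when the marginals are exactly equal. Nor do we determine the largest shift when (2.3) holds but (2.4) fails. For $c_n\to c$, Theorems 4.1 and 5.1 place it between $c$ and $2c$.

## 6. Application to Compound Empirical Processes

In regression and autoregression each observation carries a mark, and estimators are built from the compound empirical process; see [6], Section 6.3. For this process the factor $\log^*n$ is needed even under strict stationarity.

**Assumption 6.1.** The pairs $(X_{n,i},Y_{n,i})$ form a locally dependent array of order $m$ with strictly stationary rows. Each $X_i$ is uniform on $[0,1]$, and $|Y_i|\le1$. The process

$$W(t)=\sum_{i=1}^n\big(Y_i\mathbf 1\{X_i\le t\}-\mathbf EY_i\mathbf 1\{X_i\le t\}\big)$$

satisfies $\mathbf{Var}\,W(I)\le Kn|I|$ for some constant $K$, and the covariances of $W/\sqrt n$ converge.

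**Theorem 6.1.** *Let $m/n\to0$. The process $W/\sqrt n$ converges in $D([0,1])$ to the centered Gaussian process with the limiting covariance, for every array satisfying Assumption 6.1, if and only if $m\log^*n=o(\sqrt n)$.*

*Proof.* Take $s_n=\sqrt n$. As noted above, the condition is equivalent to $c_n\to0$.

*Sufficiency.* The proof of Lemma 3.1(a) applies to $W$, with $4m$ in place of $2m$. So (3.5) and (3.6) hold for $W$ with $\kappa=4$. It remains to replace the monotonicity argument within the intervals of the $\ell$-th grid.

Count the pairs of indices $i<i'$ with $i'-i\ge m$ for which $X_i$ and $X_{i'}$ lie in the same such interval. Their expected number is at most $n^2T_\ell^{-10}/2$. If some interval contains $2m$ observations, there are at least $m(m+1)/2$ such pairs. By Markov's inequality this has probability at most $N^2T_\ell^{-10}\le N^{-8}$. Thus, with probability tending to one,

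$$\sup_t|W(t)-W(\pi_\ell t)|\le2m+nT_\ell^{-10}\le3m.$$

This gives (4.2) for $W/\sqrt n$ with $c=0$. The rest of the proof of Theorem 4.1 is unchanged.

*Necessity.* Pass to a subsequence and reduce $m$ as in Step 1 of Section 5, so that $c_n\to c\in(0,\infty)$. Off the subsequence, use i.i.d. uniform $X_i$ and independent random signs $Y_i$.

Let $q$ be as in Lemma 5.1. Take i.i.d. labels $Z_z$, $z\in\mathbb Z$. A label equals $(k,u)$ with probability $p_k/n$, for each $1\le k\le q$ and each $u$, and is empty otherwise. It is nonempty with probability $\lambda/n$, where

$$\lambda=\sum_{k=1}^qM_{k-1}^2\le M_q\le N^{1/5}.$$

Let the $Y_i$ be i.i.d. symmetric signs, independent of the labels. Say that $z$ *governs* $i$ if $z$ is the last index in $(i-m,i]$ with a nonempty label. Generate $X_i$ from a fresh uniform variable as follows.

- If no index governs $i$, then $X_i$ is uniform.
- If the governing label is $(k,u)$, then $X_i$ has law $\mu^L_{k,u}$ when $Y_i=1$, and law $\mu^R_{k,u}$ when $Y_i=-1$.

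The rows are strictly stationary and $(m-1)$-dependent. By Lemma 5.1(a), $X_i$ is uniform and independent of $Y_i$.

Let $a_z\le m$ be the number of indices in $[1,n]$ governed by $z$. It vanishes unless $1-m<z\le n$. Writing $\varphi_{Z_z}=0$ for an empty label, we have

$$\mathbf E(W(I)\mid Z)=\frac12\sum_za_z\varphi_{Z_z}(I).\tag{6.1}$$

Given the positions and levels of the nonempty labels, the $a_z$ are fixed. The variables $\varphi_{Z_z}(I)$ are then independent, and centered by Lemma 5.1(a). Hence only pairs of observations with the same governing index contribute covariances. By (5.4),

$$\mathbf{Var}\,W(I)=n|I|+\frac14\,\mathbf E\sum_za_z(a_z-1)\varphi_{Z_z}(I)^2=\big(n+O(m^2)\big)|I|.$$

Since $m^2=o(n)$, Assumption 6.1 holds, and the limiting covariance is that of Brownian motion.

With probability at least $1-nm(\lambda/n)^2=1-\lambda^2/N\to1$, every nonempty label with $1\le z\le n-m+1$ has $a_z=m$. For large $n$ there are at least $n/2$ indices in this range. The probability that none of them carries the label of a level $k$ subcell of a given cell of level $k-1$ is at most

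$$(1-M_{k-1}/n)^{n/2}\le e^{-M_{k-1}/2}.$$

Fix $j$, and descend from the cell $(0,1/M_j]$ as in Step 4 of Section 5. We obtain a point $\tau\le1/M_j$, depending only on the labels, such that

$$\sum_za_z\varphi_{Z_z}(\tau)\ge m(q-j)$$

with probability at least $1-\sum_{k\ge j}M_ke^{-M_k/2}-o(1)$. By (5.4), $\mathbf E\sum_za_z\varphi_{Z_z}(0)\le2m$. On the event just described, (6.1) therefore gives

$$\mathbf E(W(\tau)\mid Z)/\sqrt n\ge c/2-o_p(1).$$

Given the labels, the observations are independent. So the conditional variance of $W(\tau)$ is at most $\sum_i\mathbf P\{X_i\le1/M_j\mid Z\}$, which has expectation $n/M_j$. Chebyshev's inequality now yields, along the subsequence,

$$\lim_{j\to\infty}\liminf_{n\to\infty}\mathbf P\Big\{\sup_{t\le1/M_j}W(t)/\sqrt n>c/4\Big\}=1.$$

This is incompatible with weak convergence to Brownian motion. □
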